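\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\C}{\mathcal C}
\newcommand{\calN}{\mathcal N}
\newcommand{\Rfam}{\mathfrak R}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\one}{\mathbf 1}
\newcommand{\proofidea}{\par\medskip\noindent\textit{Proof idea.}\ }

\title{Dynamic $e$-closure without localization: short proofs of the closure
principle and of merger rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

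\begin{document}
\maketitle

\begin{abstract}
The dynamic $e$-closure principle of de Heide characterizes simultaneous
control of the stopped FDR and the SupFDR when both hypotheses and data keep
arriving. Its proof rests on a localization lemma for a randomly indexed
$e$-process. We prove the full principle without that lemma. We bound the loss
on each fixed finite set of true nulls and let the set grow, leaving the
stopping time untouched. The same proof covers data-dependent arrival of
hypotheses, a case left open in the original paper. We also give an elementary
proof of that paper's second principal result, the cross-horizon rigidity of
admissible mergers. The original proof invokes Wang's characterization of
$e$-merging functions. Ours needs only a comparison of slopes in one variable
and one explicit finitely supported distribution.
\end{abstract}

\section{Introduction}

In a platform trial, new arms open while older arms are still collecting data.
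An analyst who stops at a data-dependent time faces a family of hypotheses
that is itself data-dependent. \citet{DeHeide2026} shows that closed testing
with $e$-values survives in this setting, provided that the evidence against
an intersection is never lowered by including hypotheses that have yet to
arrive. Moreover, every valid procedure is contained in a closure of this kind.
This \emph{dynamic $e$-closure principle} is the main theorem of that paper.
Its second principal result, \emph{cross-horizon rigidity}, determines the
admissible pointwise rules for building such evidence from individual
$e$-processes.

Each of the two proofs has one technical ingredient. For the closure principle
it is a lemma that bounds the certificate of the random set of true nulls
active at the stopping time. For rigidity it is the characterization of
admissible $e$-merging functions by \citet{Wang2025}. We show that neither
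ingredient is needed.

\subsection{Main contributions}

Numbers prefixed by DH refer to \citet{DeHeide2026}.

\begin{enumerate}
\item \textbf{The closure principle without localization.}
Theorems~\ref{thm:forward} and~\ref{thm:char} contain the forward theorems
DH~3.6--3.7, the characterizations DH~3.10--3.11, and the representation and
minimality theorems DH~7.1--7.3. Stopped-FDR control follows from one pointwise
inequality and monotone convergence, and SupFDR control is then a corollary.
Both parts of the localization lemma DH~3.4 drop out.

\item \textbf{Random arrivals.}
The shorter proof never uses that the active sets are deterministic, so we
allow them to be any adapted increasing sequence of finite sets. This settles
the case of random predictable arrivals raised in Section~DH~8.2.

\item \textbf{Rigidity without the characterization of $e$-mergers.}
Theorem~\ref{thm:rigidity} contains DH~4.8. Its proof uses no duality, minimax,
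or separation theorem.
\end{enumerate}

The proofs of the three theorems are self-contained apart from the monotone
convergence theorem.

\subsection{Related work}

Closed testing is due to \citet{Marcus1976}, and its online form to
\citet{Fischer2024}. The fixed-time $e$-closure principle is due to
\citet{XuEtAl2025}, who also introduced normalized losses as certificates for
the converse. \citet{DeHeide2026} adapts that converse to processes, and we
keep her argument for it.

Our forward proof has two close antecedents. Inequality~\eqref{eq:key} is the
computation behind horizon invariance in DH~3.1; our observation is that it
already yields validity. The passage to infinitely many nulls resembles the
proof of online SupFDR $e$-closure by \citet[Theorem~1]{XuFischerRamdas2026},
who apply monotone convergence to a cutoff that limits time and hypothesis
labels together. We cut off only the labels. That fixed-time control implies
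SupFDR control for persistent families is noted in DH~3.13.

For merging, \citet{VovkWang2021} treat symmetric functions, and
\citet{Wang2025} treats the general case by optimal transport duality and a
minimax theorem. \citet{Clerico2026} replaces those tools by a concave envelope
and a separating hyperplane. The simplest previous route to rigidity that we
know combines Clerico's proof with the transfer theorem DH~4.2 and the
coefficient comparison in DH~4.8. We share with Clerico the elementary device
of testing a merger on finitely supported distributions (his Lemma~1). The
one-variable case, which we reprove, is also known
\citep{Wang2025,Clerico2024}. Our contribution is the direct passage from one
variable to many.

\section{Setup and preliminaries}

\subsection{Hypotheses and active sets}

Fix a measurable space with a filtration $(\F_t)_{t=0,1,\ldots}$, a model $\M$
of probability measures on it, and a level $\alpha\in(0,1]$. The hypotheses are
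sets $H_i\subseteq\M$ with labels $i\in\I\subseteq\mathbb N$. Write
\[
  \calN(P):=\{i\in\I:P\in H_i\},\qquad
  H_S:=\{P\in\M:S\subseteq\calN(P)\},\qquad
  [n]:=\{1,\ldots,n\}.
\]
The labels available at time $t$ form a finite set $I_t\subseteq\I$, and
$I_0\subseteq I_1\subseteq\cdots$. These sets may be random, with
$\{i\in I_t\}\in\F_t$ for all $i$ and $t$. The setting of \citet{DeHeide2026}
is the special case of deterministic sets with union $\I$. Relations between
random objects are meant on every sample path, and a ``stopping time under
$P$'' is an $(\F_t)$-stopping time that is $P$-almost surely finite.

\subsection{Loss profiles and error criteria}

For finite $R$, put $\FDP_S(R):=|S\cap R|/(|R|\vee1)$. A \emph{candidate-family
process} $\C$ consists of nonempty families $\C_t\subseteq2^{I_t}$ with
$\{R\in\C_t\}\in\F_t$ for each finite $R$. It is \emph{setwise persistent} if
$\C_t\subseteq\C_u$ whenever $t\leq u$. Its current and running losses at
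$S\subseteq\I$ are
\[
  L_t^S(\C):=\max_{R\in\C_t}\FDP_S(R),\qquad
  \overline L_t^S(\C):=\max_{u\leq t}L_u^S(\C).
\]
They are adapted, as there are only countably many finite sets $R$. They are
nondecreasing in $S$. They depend on $S$ only through $S\cap I_t$, because
every set certified by time $t$ lies in $I_t$.

\begin{definition}[Error criteria]
The process $\C$ controls \emph{simultaneous stopped FDR} if
$\E_P[L_\tau^{\calN(P)}(\C)]\leq\alpha$ for all $P\in\M$ and all stopping times
$\tau$ under $P$. It controls \emph{simultaneous SupFDR} if
$\E_P[\sup_tL_t^{\calN(P)}(\C)]\leq\alpha$ for all $P\in\M$.
\end{definition}

\subsection{Coherent collections of \texorpdfstring{$e$}{e}-processes}

An \emph{$e$-process} for $H\subseteq\M$ is a nonnegative adapted process $E$
with $\E_P[E_\tau]\leq1$ for all $P\in H$ and all stopping times $\tau$
under $P$.

\begin{definition}[Collections]
A \emph{collection} $\mathbf E$ assigns to each finite $S\subseteq\I$ an
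$e$-process $E^S$ for $H_S$, with $E^\varnothing:=0$. It is
\emph{(future-extension) coherent} if $E_t^{S\cap I_t}\leq E_t^S$ for all $t$
and all finite $S$. It is \emph{time-monotone} if every $E^S$ is nondecreasing
in $t$.
\end{definition}

The convention $E^\varnothing=0$ makes every condition involving the empty set
automatic. For deterministic active sets these are therefore the notions of
DH~2.4, 2.5, and~2.7.

\section{The dynamic \texorpdfstring{$e$}{e}-closure principle}

The \emph{dynamic closure} $\Rfam_\alpha(\mathbf E)$ of a collection is given by
\[
  \Rfam_{\alpha,t}(\mathbf E):=
  \{R\subseteq I_t:\FDP_S(R)\leq\alpha E_t^S\text{ for all }S\subseteq I_t\}.
\]
This family contains $\varnothing$, and membership is decided by countably many
$\F_t$-measurable conditions. Hence the closure is a candidate-family process.

\subsection{Forward validity}

\begin{theorem}[Validity of dynamic $e$-closure]\label{thm:forward}
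Let $\mathbf E$ be a coherent collection.
\begin{enumerate}
\item[(a)] The closure $\Rfam_\alpha(\mathbf E)$ controls simultaneous stopped
FDR.
\item[(b)] If $\mathbf E$ is time-monotone, the closure is also setwise
persistent and controls simultaneous SupFDR.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L$ denote the current loss of the closure. For
$R\in\Rfam_{\alpha,t}(\mathbf E)$ and any finite $S\subseteq\I$, active or not,
\begin{equation}\label{eq:key}
  \FDP_S(R)=\FDP_{S\cap I_t}(R)\leq\alpha E_t^{S\cap I_t}\leq\alpha E_t^S.
\end{equation}

(a) Fix $P$ and a stopping time $\tau$ under $P$. The sets
$S_n:=\calN(P)\cap[n]$ are finite and nonrandom, and $P\in H_{S_n}$. The loss
$L_\tau^{S_n}$ is nondecreasing in $n$ and equals $L_\tau^{\calN(P)}$ as soon
as $I_\tau\subseteq[n]$. By monotone convergence and~\eqref{eq:key},
\[
  \E_P\bigl[L_\tau^{\calN(P)}\bigr]
  =\sup_n\E_P\bigl[L_\tau^{S_n}\bigr]
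  \leq\alpha\sup_n\E_P\bigl[E_\tau^{S_n}\bigr]\leq\alpha.
\]

(b) For $u\geq t$, the right side of~\eqref{eq:key} is at most $\alpha E_u^S$,
so $R\in\Rfam_{\alpha,u}(\mathbf E)$. This is persistence. It makes
$L_t^{\calN(P)}$ nondecreasing in $t$, so monotone convergence and~(a) give
$\E_P[\sup_tL_t^{\calN(P)}]=\sup_t\E_P[L_t^{\calN(P)}]\leq\alpha$.
\end{proof}

\begin{remark}[Why localization is unnecessary]\label{rem:compare}
The original proof first bounds the loss by the randomly indexed certificate
$\alpha E_\tau^{\calN(P)\cap I_\tau}$. To control that certificate, it replaces
$\tau$ by $\tau\wedge T$, compares with the intersection $\calN(P)\cap I_T$,
and removes the truncation by Fatou's lemma. A separate maximal inequality
handles SupFDR. Both steps need $I_T$ to be nonrandom. The proof above takes
its limit in the loss, which, unlike a certificate, is automatically monotone
in $S$. Thus no randomly indexed certificate is ever integrated. If $\I$ is
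finite, part~(a) requires no limit at all: take $S=\calN(P)$ in~\eqref{eq:key}.
\end{remark}

\subsection{Characterization and minimality}

Say that $\mathbf E$ \emph{covers} $\C$ if
$\C_t\subseteq\Rfam_{\alpha,t}(\mathbf E)$ for all $t$.

\begin{theorem}[Necessity and sufficiency]\label{thm:char}
A candidate-family process $\C$ controls
\begin{enumerate}
\item[(a)] simultaneous stopped FDR if and only if a coherent collection
covers it;
\item[(b)] simultaneous SupFDR if and only if a coherent time-monotone
collection covers it.
\end{enumerate}
When such collections exist, the pointwise smallest is $L(\C)/\alpha$ in~(a)
and $\overline L(\C)/\alpha$ in~(b).
\end{theorem}

\proofidea
Sufficiency is Theorem~\ref{thm:forward}. The error criterion itself makes the
normalized losses $e$-processes, and~\eqref{eq:key} shows that they are
minimal. Appendix~\ref{app:char} contains the full verification.

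\begin{remark}[Other losses]
These proofs apply word for word to any loss $f_S(R)\in[0,1]$ that is
nondecreasing in $S$, depends on $S$ only through $S\cap R$, and satisfies
$f_\varnothing(R)=0$. This gives the validity, converse, and minimality
statements of DH~3.12. The normalization $f_\varnothing=0$ is explicit in
\citet{XuEtAl2025}. It is tacitly needed in DH~3.12, since the closure there
places no constraint on the loss when no null is true.
\end{remark}

\section{Admissible mergers across horizons}

\begin{definition}[Mergers]
For finite nonempty $S$, a \emph{(pointwise $e$-process) merger} is a
nondecreasing Borel map $F:[0,\infty)^S\to[0,\infty)$ with the following
property. On any filtered model, if $(M_i)_{i\in S}$ are $e$-processes for a
common null, then so is $t\mapsto F((M_{i,t})_{i\in S})$. A merger $F$ is
\emph{admissible} if the only merger $G\geq F$ is $F$ itself.
\end{definition}

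By linearity of expectation, the map
\begin{equation}\label{eq:affine}
  G_S^w(x):=1+\sum_{i\in S}w_i(x_i-1)
\end{equation}
is a merger whenever $w_i\geq0$ and $\sum_{i\in S}w_i\leq1$. For
$B\subseteq S$, write $(x_B,\one_{S\setminus B})$ for the vector $x_B$ padded
with ones.

\begin{theorem}[Cross-horizon rigidity]\label{thm:rigidity}
For each finite nonempty $S\subseteq\I$, let $F_S$ be an admissible merger.
Assume that
\begin{equation}\label{eq:padding}
  F_{\{i\}}(z)\leq F_S(z,\one_{S\setminus\{i\}})
  \qquad\text{for all such }S,\text{ all }i\in S,\text{ and all }z\geq0.
\end{equation}
Then there are unique weights $w_i\geq0$ with $\sum_{i\in\I}w_i\leq1$ such that
$F_S=G_S^w$ for every $S$. In particular,
$w_i=F_{\{i\}}(2)-1=1-F_{\{i\}}(0)$, and
$F_S(x_B,\one_{S\setminus B})=F_B(x_B)$ for all nonempty $B\subseteq S$.
\end{theorem}

Theorem DH~4.8 assumes the padding inequality for every nonempty
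$B\subseteq S$. Condition~\eqref{eq:padding} is its case $|B|=1$.

\proofidea
Comparing slopes on the two sides of $1$ shows that each singleton rule is
affine. Condition~\eqref{eq:padding} then bounds $F_S$ from below on the
coordinate lines through $\one$. Any point $x$ can be mixed with one point on
each of these lines to obtain a distribution with mean $\one$. Validity under
that distribution turns the lower bounds into the upper bound
$F_S(x)\leq G_S^w(x)$, and admissibility gives equality.
Appendix~\ref{app:rigidity} contains the full proof.

\begin{remark}[Why no separation theorem is needed]
For a single merger, the difficulty is to find weights with $F\leq G_S^w$;
this is what duality or separation supplies. In a coherent family, the
singleton rules already name the weights, and it remains only to check them.
The check is an explicit counterpart of a classical fact, which we do not
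invoke: the partial derivatives of a concave function, when they exist,
determine its supporting hyperplane \citep[Section~25]{Rockafellar1970}.
\end{remark}

\section{Shared control with data-dependent arrivals}

We illustrate random arrivals in the Gaussian model of Section~DH~5.1. Let
$I_0=\varnothing$, and let interim results determine which arms open, so that
$\{i\in I_t\}\in\F_{t-1}$. At time $t$, each active arm yields a
treatment--control contrast $Z_{i,t}$ with conditional law
$N(\mu_i/\sqrt2,1)$ given $\F_{t-1}$. The contrasts may be dependent across
arms. For $H_i=\{\mu_i\leq0\}$ and fixed $\lambda_i>0$, set
\[
  M_{i,t}:=\prod_{u\leq t:\;i\in I_u}
  \exp\bigl(\lambda_iZ_{i,u}-\lambda_i^2/2\bigr).
\]
Given $\F_{t-1}$, the ratio $M_{i,t}/M_{i,t-1}$ has mean
$\exp(\lambda_i\mu_i/\sqrt2)$ if $i\in I_t$ and equals one otherwise. Under
$H_i$, the process $M_i$ is thus a nonnegative supermartingale starting at one,
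and hence an $e$-process by optional stopping.

Fix nonnegative weights with $\sum_iw_i\leq1$, and put
$E_t^S:=G_S^w((M_{i,t})_{i\in S})$ for finite nonempty $S$. This collection is
coherent, because $M_{i,t}=1$ for $i\notin I_t$. By Theorem~\ref{thm:forward},
its closure controls simultaneous stopped FDR for every predictable rule for
opening arms.

\section{Discussion}

The dynamic closure principle can be proved one fixed finite intersection at a
time. Coherence extends the closure constraints to all finite intersections,
and monotonicity of the loss carries the resulting bound to the full set of
true nulls. For mergers, coherence has a similar effect: it reduces a problem
in many variables to the singleton rules.

\subsection{Limitations}

The simplification of the closure principle lies in its forward direction; the
converse was already a direct verification. Arrival times may depend on the
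data, but the hypotheses come from a fixed countable list, and the certificates
must be valid in the global filtration. Finally, our rigidity proof bypasses
Wang's theorem and does not reprove it, since an isolated merger comes with no
bound of the form~\eqref{eq:padding}.

\begin{thebibliography}{99}

\bibitem[Clerico(2024)]{Clerico2024}
E.~Clerico.
On the optimality of coin-betting for mean estimation.
arXiv:2412.02640, 2024.

\bibitem[Clerico(2026)]{Clerico2026}
E.~Clerico.
A simple geometric proof for the characterisation of e-merging functions.
\emph{Statistics \& Probability Letters}, 110750, 2026. arXiv:2512.09708.

\bibitem[de Heide(2026)]{DeHeide2026}
R.~de Heide.
Dynamic $e$-closure for online hypotheses with any-time-valid evidence: closure
principles and projective mergers.
arXiv:2608.09927, 2026.

\bibitem[Fischer et~al.(2024)]{Fischer2024}
L.~Fischer, M.~Bofill Roig, and W.~Brannath.
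The online closure principle.
\emph{The Annals of Statistics}, 52(2):817--841, 2024.

\bibitem[Marcus et~al.(1976)]{Marcus1976}
R.~Marcus, E.~Peritz, and K.~R. Gabriel.
On closed testing procedures with special reference to ordered analysis of
variance.
\emph{Biometrika}, 63(3):655--660, 1976.

\bibitem[Rockafellar(1970)]{Rockafellar1970}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem[Vovk and Wang(2021)]{VovkWang2021}
V.~Vovk and R.~Wang.
E-values: Calibration, combination and applications.
\emph{The Annals of Statistics}, 49(3):1736--1754, 2021.

\bibitem[Wang(2025)]{Wang2025}
R.~Wang.
The only admissible way of merging arbitrary e-values.
\emph{Biometrika}, 112(2):asaf020, 2025.

\bibitem[Xu et~al.(2025)]{XuEtAl2025}
Z.~Xu, A.~Solari, L.~Fischer, R.~de Heide, A.~Ramdas, and J.~Goeman.
Bringing closure to false discovery rate control: A general principle for
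multiple testing.
arXiv:2509.02517, 2025.

\bibitem[Xu et~al.(2026)]{XuFischerRamdas2026}
Z.~Xu, L.~Fischer, and A.~Ramdas.
Improving online FDR procedures via online analogs of e-closure and compound
e-values.
arXiv:2603.24792, 2026.

\end{thebibliography}

\appendix

\section{Remaining proofs}

\subsection{Proof of Theorem~\ref{thm:char}: Necessity and sufficiency}
\label{app:char}

\begin{proof}
Passing to a subfamily cannot increase the loss, so Theorem~\ref{thm:forward}
gives both ``if'' statements.

Conversely, assume the error criterion, and let $K=L(\C)$ in case~(a) and
$K=\overline L(\C)$ in case~(b). For $P\in H_S$ and a stopping time $\tau$
under $P$, the criterion gives
\[
  \E_P[K_\tau^S]\leq\E_P[K_\tau^{\calN(P)}]\leq\alpha.
\]
Hence $K/\alpha$ is a collection. It is coherent since
$K_t^S=K_t^{S\cap I_t}$, and it covers $\C$ since $\FDP_S(R)\leq K_t^S$ for
$R\in\C_t$. In case~(b) it is time-monotone by definition.

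Finally, let a coherent $\mathbf E$ cover $\C$. Maximizing~\eqref{eq:key} over
$R\in\C_t$ gives $L_t^S(\C)\leq\alpha E_t^S$. If $\mathbf E$ is time-monotone,
taking running maxima gives $\overline L_t^S(\C)\leq\alpha E_t^S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigidity}: Cross-horizon rigidity}
\label{app:rigidity}

\begin{proof}
For a merger $F$, finitely many points $y^j$ in its domain, and masses
$c_j\geq0$ that are not all zero,
\begin{equation}\label{eq:balance}
  \sum_jc_j(y^j-\one)\leq0\ \text{coordinatewise}
  \quad\Longrightarrow\quad
  \sum_jc_j\bigl(F(y^j)-1\bigr)\leq0.
\end{equation}
Indeed, draw $Y$ from the points $y^j$ with probabilities proportional to
$c_j$, and reveal it at time one. Then $\E[Y_i]\leq1$, so the process equal to
$0$ at time zero and to $Y_i$ afterwards is an $e$-process. The merger property
at time one gives $\E[F(Y)]\leq1$.

\emph{One coordinate.}
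Let $f=F_{\{i\}}$. Applied to a single point, \eqref{eq:balance} gives
$f(a)\leq1$ for $a\leq1$. Applied to points $0\leq a<1<b$ with masses
$1/(1-a)$ and $1/(b-1)$, it gives
\[
  \frac{f(b)-1}{b-1}\leq\frac{1-f(a)}{1-a}.
\]
Let $w_i$ be the infimum of the right side over $a\in[0,1)$. Then
$0\leq w_i\leq1-f(0)\leq1$. Since $w_i$ lies between the two sides for all $a$
and $b$, and $f(1)\leq1$, we have $f(z)\leq1+w_i(z-1)$ for all $z\geq0$. This
upper bound is a merger, so admissibility gives $F_{\{i\}}(z)=1+w_i(z-1)$.

\emph{Several coordinates.}
Fix $S$ and $x\in[0,\infty)^S$. For $i\in S$, put $c_i:=|x_i-1|$, and put
$z_i:=0$ if $x_i>1$ and $z_i:=2$ otherwise. Thus $c_i(z_i-1)=1-x_i$. The points
$y^i:=(z_i,\one_{S\setminus\{i\}})$ therefore satisfy
\[
  (x-\one)+\sum_{i\in S}c_i(y^i-\one)=0.
\]
By~\eqref{eq:balance} and then~\eqref{eq:padding},
\[
  F_S(x)-1
  \leq-\sum_{i\in S}c_i\bigl(F_S(y^i)-1\bigr)
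  \leq-\sum_{i\in S}c_iw_i(z_i-1)
  =\sum_{i\in S}w_i(x_i-1).
\]
That is, $F_S\leq G_S^w$. At $x=0$, nonnegativity of $F_S$ gives
$\sum_{i\in S}w_i\leq1$. So $G_S^w$ is a merger, and admissibility gives
$F_S=G_S^w$. As $S$ was an arbitrary finite set, $\sum_{i\in\I}w_i\leq1$. The
formulas for $w_i$, their uniqueness, and invariance under padding can now be
read from~\eqref{eq:affine}.
\end{proof}

\end{document}
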